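# The Theory-to-Practice Gap for Smooth Activations and Arbitrary Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast functions and operators that neural networks with $n$ weights approximate to accuracy $n^{-\alpha}$ can be recovered in $L^p$ from $N$ measurements. For ReLU and for smooth activations such as GELU and tanh, the optimal convergence rate is $\min\{\alpha,\theta/p\}$. Here $\theta=1$ for point samples, $\theta=\max\{1,2\alpha\}$ for deterministic linear measurements, and $\theta=1+2\alpha$ for randomized linear measurements. The formula is exact for networks of slowly growing depth in every dimension. It is also exact for real-valued Deep Operator Networks and Fourier neural operators, even at fixed depth and under a Lipschitz constraint. For fixed depth $L\ge4$ and dimension $d$, it holds up to $O(1/(dL))$. In particular, no choice of linear measurements permits uniform operator learning at an algebraic rate.

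## 1 Introduction

Neural networks approximate many functions and operators at high rates in the number of their parameters. An algorithm, however, has to find the approximation from finitely many measurements of the target. How much of the parametric rate survives is a basic question for the use of deep learning in scientific computing.

**The Theory-to-Practice Gap.** Grohs and Voigtlaender [10] studied this question on the set $U^\alpha$ of functions on $[0,1]^d$ that ReLU networks with $n$ weights approximate uniformly to within $n^{-\alpha}$, for every $n$. They showed that the best rate $\beta$ obtainable from point samples stays bounded as $\alpha\to\infty$. Grohs, Lanthaler and Trautner [7] sharpened this to $\beta\le\frac1p+\frac1d$ for the error in $L^p$, and proved $\beta\le\frac1p$ for neural operators. Related results are known for fixed ReLU architectures [2] and for the ReQU activation [1].

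These proofs hide a compactly supported network between the sample points. They need a piecewise polynomial activation, and they need local measurements. It has therefore been unclear whether the gap belongs to neural network approximation itself or only to these two choices. Both extensions are posed as open problems in [7, Section 4], together with the effect of a Lipschitz constraint.

**Smooth Activations.** A nonzero tanh or GELU network cannot vanish on an open set. In fact, a tanh network with $P$ parameters is determined by $2P+1$ generic samples [9]. The available lower bound, due to Grohs and Trödler [8], assumes that small sample values are rounded to zero. We prove a gap for exact data.

**Nonlocal Measurements.** Suppose that a method may evaluate arbitrary linear functionals, such as Fourier coefficients or weak residuals. A single bump can then no longer be hidden. The authors of [7] expected their bounds to persist nevertheless. We find that this is so for $p=\infty$, while for finite $p$ the rates can be much larger than $1/p$. The answer is the same for all activations under consideration:

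| Measurements | Optimal rate in $L^p$ | There is a gap exactly when |
|---|---|---|
| point samples | $\min\{\alpha,\ 1/p\}$ | $p>1/\alpha$ |
| linear, deterministic | $\min\{\alpha,\ \max\{1,2\alpha\}/p\}$ | $p>\max\{2,1/\alpha\}$ |
| linear, randomized | $\min\{\alpha,\ (1+2\alpha)/p\}$ | $p>2+1/\alpha$ |

**Operator Learning.** Kovachki, Lanthaler and Mhaskar [12] obtained the rate $\frac12(1+8/\alpha)^{-1}$ in $L^2$ from point samples, for a class of Fourier neural operators with a different measure of size; see also the survey [5]. For the operator classes of [7] and their smooth counterparts, we prove the table above.

Our contributions are the following.

- We prove the table for networks of unbounded, slowly growing depth, and up to $O(1/(dL))$ at depth $L$ (Theorem 2.2). The lower bounds on the error allow adaptive methods, and the optimal methods are non-adaptive.
- For the standard smooth activations and even depth $L\ge4$, the exact rate of uniform recovery from point samples is $\frac{2\alpha}{d(L-2)}$ (Theorem 2.4).
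- We prove the table for Deep Operator Networks and for averaging and Fourier neural operators, with or without a Lipschitz constraint (Theorem 3.2). On infinite-dimensional compact convex sets, the uniform rate is zero for all linear measurements (Theorem 3.3).

### 1.1 Overview

Section 2 states the finite-dimensional results and proves the lower bounds through a model problem for tensors. Section 3 treats operators, and Section 4 concludes. Appendix A collects results on networks. Appendix B constructs the optimal methods and proves Theorem 2.4.

### 1.2 Notation

We write $|v|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Distances to sets and covering numbers $\mathrm{Cov}(F,\varepsilon)$ refer to the supremum norm. Constants $c,C>0$ may change from line to line. They may depend on the fixed data of a problem, but never on $N,n,m,q$ or $M$. The notation $a\lessapprox b$ means $a\le C(\log N)^Cb$ for large $N$.

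## 2 The gap in finite dimension

### 2.1 Neural network approximation spaces

The following assumption is in force throughout.

**Assumption 2.1.** The activation $\sigma$ is either ReLU or *smooth*. Smooth means that $\sigma\in C^\infty(\mathbb R)$, that each derivative of order at least one is bounded, and that $\sigma|_{[-1,1]}$ is not a polynomial. The depth function $\ell:\mathbb N\to\mathbb N$ is non-decreasing, $\ell(n)=O(n^\varepsilon)$ for every $\varepsilon>0$, and $\ell^*:=\sup_n\ell(n)\in[4,\infty]$.

Examples of smooth activations are tanh, the logistic function, arctan, softplus, GELU, SiLU and sine.

A network of depth $L$ is a function $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$ with affine maps $T_jx=A_jx+b_j$. Its weights are the entries of the $A_j$ and $b_j$. Let $\mathsf{NN}^L_n$ be the set of networks $\mathbb R^d\to\mathbb R$ of depth $L$ with at most $n$ nonzero weights, all in $[-1,1]$. Put $\Sigma_n=\bigcup_{L\le\ell(n)}\mathsf{NN}_n^L$. For $\alpha>0$, the unit ball of the approximation space is
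$$
U^\alpha_\ell=\big\{f\in C([0,1]^d):\ \|f\|_\infty\le1,\ \ \operatorname{dist}(f,\Sigma_n)\le n^{-\alpha}\text{ for all }n\big\}.\tag{2.1}
$$
For ReLU this is the set $U^{\alpha,\infty}_\ell$ of [7, 10].

### 2.2 Sample complexity

Let $\mu$ be a probability measure on a metric space $X$, and let $U$ be a set of bounded continuous functions on $X$. A deterministic method evaluates bounded linear functionals $y_t=\lambda_t(f)$ for $t=1,\dots,N$, where $\lambda_t$ may depend on $y_1,\dots,y_{t-1}$. It returns $A(f)=Q(y_1,\dots,y_N)\in L^p(\mu)$. In a randomized method, all choices also depend on a random seed. They are assumed to be measurable in the seed and the data.

We compare three models:

- $\mathrm{pt}$: randomized methods using point evaluations;
- $\mathrm{det}$: deterministic methods using arbitrary functionals;
- $\mathrm{ran}$: randomized methods using arbitrary functionals.

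For $\bullet\in\{\mathrm{pt},\mathrm{det},\mathrm{ran}\}$, the optimal error and the optimal rate are
$$
e_N^\bullet(U,L^p)=\inf_A\sup_{f\in U}\mathbb E\|f-A(f)\|_{L^p(\mu)},\qquad
\beta^\bullet(U,L^p)=\sup\{\beta\ge0:e_N^\bullet=O(N^{-\beta})\}.
$$
Rescaling $U$ does not change these rates.

The rate $\beta_*$ of [7] refers to non-adaptive methods with $N$ samples in expectation. Conditioning on the use of at most $2N$ samples shows that $\beta_*\le\beta^{\rm pt}$. The sampling methods that we construct are deterministic and non-adaptive, so all our bounds on $\beta^{\rm pt}$ also hold for $\beta_*$.

### 2.3 Theory-to-practice gap

Define
$$
\theta_{\rm pt}=1,\qquad\theta_{\rm det}=\max\{1,2\alpha\},\qquad\theta_{\rm ran}=1+2\alpha .
$$

**Theorem 2.2.** Let $d\in\mathbb N$, $\alpha>0$ and $p\in[1,\infty]$. In each of the three models,
$$
\min\Big\{\alpha,\frac{\theta_\bullet}p\Big\}\ \le\ \beta^\bullet\big(U^\alpha_\ell,L^p([0,1]^d)\big)\ \le\ \min\Big\{\alpha,\frac{\theta_\bullet}p\Big\}+\frac{18\,\alpha\,\theta_\bullet}{d(\ell^*-3)} .
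$$
In particular, $\beta^\bullet=\min\{\alpha,\theta_\bullet/p\}$ if $\ell^*=\infty$.

**Remark 2.3.** For $p=\infty$ the rate is $O(1/d)$. Uniform recovery therefore suffers from the curse of dimension for all the activations considered and all linear measurements. We have not optimized the constant 18.

For point samples and smooth activations, we can say more at fixed depth.

**Theorem 2.4.** Let $\ell^*<\infty$, and let $\sigma$ be tanh, the logistic function, arctan, softplus, GELU or SiLU. Then
$$
\frac{\alpha}{d\lfloor(\ell^*-1)/2\rfloor}\ \le\ \beta^{\rm pt}\big(U^\alpha_\ell,L^p([0,1]^d)\big)\ \le\ \frac1p+\frac{\alpha}{d\lfloor(\ell^*-2)/2\rfloor}.
$$
For even $\ell^*$ and $p=\infty$, both sides equal $\frac{2\alpha}{d(\ell^*-2)}$.

The corresponding uniform rate for ReLU is $\frac1d\cdot\frac{\alpha}{\alpha+\lfloor\ell^*/2\rfloor}$ [10]. At fixed depth, smoothness thus removes the saturation in $\alpha$, but a loss by a factor of order $d\ell^*$ remains.

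### 2.4 Proof of Theorem 2.2

**Outline.** The optimal methods use only the covering numbers of $U^\alpha_\ell$. For the lower bounds, we let the measurements see a bump and mask it by a small oscillating background. The difficulty is that the background must belong to the approximation space. If its amplitude is $N^{-\alpha}$, it may have only about $N$ parameters, although it extends over $N^{\theta_\bullet}$ cells. Sums of random rank-one tensors have the required properties. We first solve a model problem for such tensors and then embed it into the approximation space.

**Details.** The following result on achievable rates is proved in Appendix B.1.

**Proposition 2.5.** Let $F$ be a set of continuous functions $X\to[-1,1]$. Suppose that $\log\mathrm{Cov}(F,\varepsilon)\le H\varepsilon^{-1/\alpha}$ for $0<\varepsilon\le1$, where $H\ge1$. If $n:=N/H\ge2$, then
$$
e^\bullet_{2N}(F,L^p(\mu))\le C(\alpha,p)\,(\log n)^4\,n^{-\min\{\alpha,\theta_\bullet/p\}} .
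$$
The bound is attained by non-adaptive methods, which are deterministic in the models $\mathrm{pt}$ and $\mathrm{det}$.

We turn to the model problem. Fix $D\in\mathbb N$. For large $q$, put $K=q^D$ and index $\mathbb R^K$ by $\{0,\dots,q-1\}^D$. An *atom* is a tensor $w^{(1)}\otimes\dots\otimes w^{(D)}$ with all $w^{(s)}\in\{-1,0,1\}^q$. Every unit vector $e_i$ is an atom. Let $\mathcal A_m$ be the set of linear combinations of $m$ atoms with coefficients in $[-1,1]$, where $\mathcal A_0=\{0\}$. Define
$$
V=\{v\in\mathbb R^K:\ \operatorname{dist}(v,\mathcal A_m)\le(m+1)^{-\alpha}\text{ for all }m\ge0\}.
$$

**Lemma 2.6.** We have $V\subset[-1,1]^K\subset\mathcal A_K$, and $tV\subset V$ for $|t|\le1$. Moreover:

(a) If $v\in\mathcal A_m$ and $\|v\|_\infty\le m^{-\alpha}$, then $v\in V$.

(b) If the $j$-th largest absolute entry of $v$ is at most $j^{-\alpha}$ for all $j$, then $v\in V$.

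(c) A sum of $J$ elements of $V$ belongs to $J^{1+\alpha}V$.

*Proof.* The first assertions are immediate. In (a), approximate by $0$ or by $v$. In (b), keep the $m$ largest entries. In (c), use $\lfloor m/J\rfloor$ atoms for each summand and note that $\lfloor m/J\rfloor+1\ge(m+1)/J$. ∎

A *random atom* $w$ has independent uniform signs as the entries of its factors. Then $\mathbb E ww^T=I$, and Bonami's inequality [4] gives
$$
\big(\mathbb E|\langle a,w\rangle|^s\big)^{1/s}\le(s-1)^{D/2}|a|\qquad(a\in\mathbb R^K,\ s\ge2).\tag{2.2}
$$

We use two standard facts about methods on $\mathbb R^K$; compare [11]. First, a lower bound on the average error of all deterministic methods passes to randomized methods by Fubini's theorem.

Second, when $N<K$, Gram–Schmidt orthogonalization allows us to assume that the measurement vectors are orthonormal. Let $A_y$ be the $N\times K$ matrix whose rows are the vectors used when the data are $y$. Each vector is determined by the earlier data. Successive conditioning of a Gaussian input therefore gives the same result as if the vectors had been fixed in advance. In particular, for an input with law $\mathcal N(b,\Gamma)$ and invertible $\Gamma$,
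$$
\text{the density of the data at }y\text{ is the density of }\mathcal N(A_yb,\,A_y\Gamma A_y^T)\text{ at }y.\tag{2.3}
$$
On $V$, a point evaluation means reading one coordinate.

**Lemma 2.7.** Let $2N\le K\le CN$. Then $e_N^{\rm pt}(V,\ell^\infty)\ge\frac12$ and $e_N^{\rm ran}(V,\ell^1)\gtrapprox K^{1-\alpha}$.

*Proof.* On the input $0$, a deterministic sampling method reads at most $K/2$ coordinates. For every other $i$, it gives the same output on $e_i$ and $-e_i$. Averaging over $i$ and the sign proves the first bound.

For the second, let $v=\delta g$, where $g$ is standard Gaussian and $\delta=K^{-\alpha}/\log K$. On the event $E=\{\|g\|_\infty\le\log K\}$ we have $v\in V$. Clipping the output $\hat v$ to $[-K^{-\alpha},K^{-\alpha}]^K$ does not increase the error on $E$.

Given the data, $g$ is Gaussian, and its covariance is an orthogonal projection $\Pi$ of rank $K-N$. Hence
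$$
\mathbb E\|v-\hat v\|_{\ell^1}\ge c\delta\,\mathbb E\sum_i\sqrt{\Pi_{ii}}\ge c\delta(K-N).
$$
The probability of $E^c$ decays faster than any power of $K$. By Cauchy–Schwarz, this event contributes only $o(\delta K)$. ∎

**Lemma 2.8 (Cancelling a spike).** For a suitable $K=q^D\lessapprox N^{\theta_{\rm det}}$, we have $e_N^{\rm det}(V,\ell^\infty)\gtrapprox1$.

*Proof.* Let $P$ be the orthogonal projection onto the span of the vectors used when all data are zero. If $Pv=0$, the method cannot distinguish $v$ from $-v$. It therefore suffices to find $v\in V\cap\ker P$ with $\|v\|_\infty\gtrapprox1$. Since $\operatorname{tr}P\le N$, we can fix $i$ with $|Pe_i|^2=P_{ii}\le N/K$.

If $\alpha\le\frac12$, take $2N\le K\le CN$ and $v=e_i-Pe_i$. Then $v_i\ge\frac12$. Since $|v|\le1$, Lemma 2.6(b) gives $v\in V$.

Now let $\alpha>\frac12$ and $K\ge2N$. Put $\Lambda=C(\log K)^{(D+1)/2}N^{\alpha-1/2}$ with $C$ large. We claim that
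$$
\text{for every }r\in\mathbb R^K\text{ there is }u\in\Lambda|r|\,V\text{ with }|P(r-u)|\le|r|/2.\tag{2.4}
$$
We may assume $|r|=1$. Write $r=r'+r''$, where $r'$ consists of the $N$ largest absolute entries. The $j$-th of these is at most $j^{-1/2}\le N^{\alpha-1/2}j^{-\alpha}$. Thus $r'\in N^{\alpha-1/2}V$ and $\|r''\|_\infty\le N^{-1/2}$.

We treat $r''$ by Maurey's empirical method [18]. Take $m=16\cdot9^DN$ independent random atoms and set
$$
u''=\frac1m\sum_{j=1}^m\langle r'',w_j\rangle\,w_j,\qquad\text{so that}\quad\mathbb Eu''=r''.
$$
Each of the following three properties holds with probability at least $3/4$.

- *$|P(u''-r'')|\le\frac12$.* Expand in an orthonormal basis of the range of $P$. Cauchy–Schwarz and (2.2) give $\mathbb E|P(u''-r'')|^2\le9^DN/m=\frac1{16}$.
- *$u''\in\mathcal A_m$.* Indeed, $\mathbb P(|\langle r'',w_j\rangle|>m)\le m^{-2}$ for each $j$.
- *$\|u''-r''\|_\infty\le C(\log K)^{(D+1)/2}m^{-1/2}$.* By symmetrization, Khintchine's inequality and (2.2), each coordinate of $u''-r''$ has $L^s$ norm at most $Cs^{(D+1)/2}m^{-1/2}$. Take $s=\log K$ and sum the $s$-th moments.

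Fix a realization with all three properties. By Lemma 2.6(a) and (c), $u=r'+u''$ satisfies (2.4).

Start from $r_0=Pe_i$. Apply (2.4) to $r_j$ to obtain $u_j$, and put $r_{j+1}=P(r_j-u_j)$. Then $|r_j|\le2^{-j}|r_0|$. For $J=\lceil\alpha\log_2K\rceil$, Lemma 2.6(a) gives $r_J\in|r_0|V$. The vector
$$
v=e_i-\sum_{j<J}u_j-r_J
$$
satisfies $Pv=0$ and $\|v-e_i\|_\infty\le3\Lambda\sqrt{N/K}$. We choose $K\lessapprox N^{2\alpha}$ so that the last quantity is at most $\frac12$. Then $\|v\|_\infty\ge\frac12$, and all $J+2$ summands lie in $V$. Hence $(J+2)^{-1-\alpha}v\in V$, as required. ∎

The next lemma is the main step. Hiding a spike in Gaussian noise is a familiar device in sparse recovery [13, 14, 19]. In our setting the dominant noise may have rank only slightly larger than $N$. It is absent in most directions, and we must show that an adaptive method cannot find such a direction.

**Lemma 2.9 (Masking a spike).** For a suitable $K=q^D\lessapprox N^{1+2\alpha}$ and large $N$, we have $e_N^{\rm ran}(V,\ell^\infty)\ge c$.

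*Proof.* Let $m=\lceil N\log^2N\rceil$, and let $K$ be the smallest $D$-th power exceeding $Nm^{2\alpha}\log^3N$. Put $\varepsilon=m^{-\alpha}/\log K$ and $\delta=K^{-\alpha}/\log K$. Then
$$
N\log K=o(m),\qquad N/(K\varepsilon^2)=o(1).\tag{2.5}
$$
Take random atoms $W=(w_1,\dots,w_m)$ and standard Gaussian vectors $\xi\in\mathbb R^m$ and $g\in\mathbb R^K$, all independent. The background is
$$
z=\frac{\varepsilon}{\sqrt m}\sum_{j=1}^m\xi_jw_j+\delta g .
$$
Let $E$ be the event that all entries of $\xi$, $g$ and $m^{-1/2}\sum_j\xi_jw_j$ are at most $\log K$ in absolute value. These entries are standard normal, so $\mathbb P(E)=1-o(1)$. On $E$, both summands of $z$ lie in $V$ by Lemma 2.6(a), and $\|z\|_\infty\le\frac14$ for large $N$. Thus, on $E$, the vectors $z$ and $z\pm e_i$ belong to $3^{1+\alpha}V$.

Fix a deterministic method. We compare the input $z$ with the input $z\pm e_i$, where the index and the sign are uniform and independent of $z$. Given $W$, both inputs are Gaussian for each fixed index and sign, with covariance
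$$
\Gamma_W=\frac{\varepsilon^2}m\sum_jw_jw_j^T+\delta^2I.
$$
Put $S=A_y\Gamma_WA_y^T$. Call the pair $(y,W)$ *bad* if $S$ has an eigenvalue smaller than $\varepsilon^2/4$.

*Step 1: fixed data are rarely bad.* For a unit vector $a\in\mathbb R^K$, the variables $Y_j=\langle a,w_j\rangle^2$ satisfy $\mathbb EY_j=1$ and $\mathbb EY_j^2\le9^D$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give
$$
\mathbb P\Big(\frac1m\sum_jY_j\le\frac12\Big)\le\exp\Big(-\frac{m}{8\cdot9^D}\Big).
$$
Fix $y$ and apply this to a $\frac1{8K}$-net of the unit sphere of the row space of $A_y$, with at most $(17K)^N$ points. The matrix $m^{-1}\sum_jw_jw_j^T$ has norm at most $K$. Passing from the net to the sphere therefore changes its quadratic form by at most $\frac14$. Hence
$$
\mathbb P_W\big((y,W)\text{ is bad}\big)\le(17K)^Ne^{-cm}\qquad\text{for every }y.
$$

*Step 2: the observed data are rarely bad.* Let $p_0(y|W)$ be the conditional density of the data for the input $z$. Since $S\succeq\delta^2I$, (2.3) gives $p_0\le\delta^{-N}$. On $E$ we have $|y|\le|z|\le\sqrt K$. The observed pair is therefore bad with probability at most
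$$
\mathbb P(E^c)+\int_{|y|\le\sqrt K}\mathbb E_W\big[1_{\rm bad}\,p_0(y|W)\big]\,dy
\ \le\ o(1)+\big(34K^{3/2}/\delta\big)^Ne^{-cm}.
$$
This tends to zero by (2.5).

*Step 3: comparison of the two inputs.* Put $b_i=A_ye_i$, so that $\sum_ib_ib_i^T=I_N$. Let $p_1(y|W)$ be the conditional density of the data for the input $z\pm e_i$, averaged over the index and the sign. By (2.3) and Jensen's inequality,
$$
\frac{p_1(y|W)}{p_0(y|W)}=\frac1{2K}\sum_{i,\pm}\exp\Big(\pm b_i^TS^{-1}y-\tfrac12b_i^TS^{-1}b_i\Big)\ge\exp\Big(-\frac{\operatorname{tr}S^{-1}}{2K}\Big).
$$
Unless $(y,W)$ is bad, this is at least $\exp(-2N/(K\varepsilon^2))=1-o(1)$. Together with Step 2, this shows that the two laws of the data have total variation distance $o(1)$, uniformly over all methods.

Consider the test that reports a spike when the output satisfies $\|\hat v\|_\infty>\frac12$. Its two error probabilities sum to at least $1-o(1)$. On $E$, a wrong decision implies a reconstruction error of at least $\frac14$. Hence $e_N^{\rm ran}(3^{1+\alpha}V,\ell^\infty)\ge\frac18-o(1)$. ∎

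We now embed the model problem, in a form that also applies to operators. Call a continuous map $\mathcal E:X\to\mathbb R^d$ an *admissible encoder* if $\mathcal E_\#\mu$ dominates a positive multiple of Lebesgue measure on some nonempty open set. Define $U(\mathcal E,L)$ as in (2.1), with $X$ in place of the cube and $\mathsf{NN}_n^L\circ\mathcal E$ in place of $\Sigma_n$.

**Proposition 2.10 (Localized functions).** Let $\mathcal E$ be admissible, $L\ge4$ and $D=d(L-3)$. For all large $q$ there are continuous functions $\phi_i:X\to[0,1]$, indexed by $i\in\{0,\dots,q-1\}^D$, with the following properties.

1. The sets $\{\phi_i\ne0\}$ are disjoint, and $\mu(\phi_i=1)\ge c/K$.
2. The map $Tv=\sum_iv_i\phi_i$ satisfies $cq^{-18\alpha}\,TV\subset U(\mathcal E,L)$.
3. If $L=4$ and $\mathcal E$ is Lipschitz, then $\operatorname{Lip}(Tv)\le Cq$ for $v\in V$.

*Proof.* *Step 1: bounded features.* Choose $b,b'\in(-1,1)$ near which $\sigma$ is $C^\infty$ and with $\sigma'(b)\ne\sigma'(b')$. The function $\eta(t)=\sigma(t+b)-\sigma(t+b')$ is bounded and Lipschitz, and it is a diffeomorphism near $0$. For a small $\lambda>0$ and suitable constants $a,a_r$, the features
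$$
z_r=a\,\eta(\lambda\mathcal E_r)+a_r\qquad(r=1,\dots,d)
$$
therefore satisfy $z_\#\mu\ge c\,\mathrm{Unif}([0,1]^d)$. Fix $B\ge1$ with $|z_r|\le B$ on $X$.

*Step 2: the functions $\phi_i$.* Let $h:\mathbb R\to[0,1]$ vanish outside $(0,1)$ and equal $1$ on $[\frac14,\frac34]$. Let $h_0$ have compact support and equal the identity on $[-B,B]$. Take both functions continuous and piecewise linear if $\sigma$ is ReLU, and $C^\infty$ otherwise. Put
$$
h_j(t)=h(qt-j),\qquad\tau(t)=\sum_{j=0}^{q-1}h\big(4(qt-j)-1\big),\qquad\chi(t)=h\big(t-D+\tfrac12\big).
$$
To avoid a clash with the index $j=0$, we write $\iota$ for the truncated identity $h_0$ from now on.

Let $Z_1,\dots,Z_D$ list the iterates $\tau^{\circ k}(z_r)$ for $0\le k\le L-4$ and $1\le r\le d$. These play the role of the sawtooth functions of [21]. Define
$$
\phi_i=\chi\Big(\sum_{s=1}^Dh_{i_s}(Z_s)\Big).
$$
If $\phi_i\ne0$, then $h_{i_s}(Z_s)>0$ for all $s$. This proves disjointness. It also shows that, for all subsets $S_1,\dots,S_D$ of $\{0,\dots,q-1\}$,
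$$
\sum_{i\in S_1\times\dots\times S_D}\phi_i=\chi\Big(\sum_{s=1}^D\sum_{j\in S_s}h_j(Z_s)\Big).\tag{2.6}
$$

On $Q_j=[\frac{j+1/4}q,\frac{j+1/2}q]$ we have $h_j=1$. The map $\tau$ is $Cq$-Lipschitz and sends $Q_j$ onto $[0,1]$. Hence $Q_j\cap\tau^{-1}(A)$ has Lebesgue measure at least $|A|/(Cq)$ for every closed $A\subset[0,1]$. Iterating this in each of the $d$ coordinates gives $\mu(\phi_i=1)\ge cq^{-D}$, which proves property 1.

Under the hypotheses of property 3 we have $Z=z$, so each $\phi_i$ is $Cq$-Lipschitz. Property 3 then follows from disjointness.

*Step 3: networks for atoms.* The right side of (2.6) is a network of depth $L$ in $\mathcal E$, with mixed activations. Its first hidden layer consists of $2d$ neurons with activation $\sigma$ and weights in $[-1,1]$. The next $L-4$ layers apply $\tau$ and carry the earlier values forward by $\iota$. The last two hidden layers compute the $h_j(Z_s)$ and apply $\chi$. After the first layer, all widths, weights and pre-activations are bounded by $Cq$.

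Let $M\ge q$. Replace $h$ and $\iota$ by the networks of Lemma A.1 with parameter $CM$; for ReLU, use their exact representations. Each layer amplifies errors by at most $Cq^2$. By induction over the layers, for large $q$ the perturbed pre-activations stay in $[-CM,CM]$, and the final error is at most $C_kM^{-k}$ for every $k$.

The resulting network has width at most $CM^7$ and weights at most $CM^2$. By Lemma A.2, it can be written with width $CM^9$, weights in $[-1,1]$ and no output bias. It then has at most $CM^{18}$ nonzero weights.

Every atom is a signed sum of $2^D$ indicators of product sets. Placing networks in parallel gives
$$
\operatorname{dist}\big(Tv,\ \mathsf{NN}^L_{C_1mM^{18}}\circ\mathcal E\big)\le C_k\,m\,M^{-k}\qquad(v\in\mathcal A_m,\ M\ge q).\tag{2.7}
$$

*Step 4: the approximation rate.* Let $v\in V$ and $n_0=C_1q^{18}$. We show that the distance from $Tv$ to $\mathsf{NN}_n^L\circ\mathcal E$ is at most $C(n/n_0)^{-\alpha}$, which proves property 2. Note that $T$ does not increase the supremum norm.

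- For $n<n_0$, use the zero network.
- For $n_0\le n<Kn_0$, approximate $v$ from $\mathcal A_m$ with $m=\lfloor n/n_0\rfloor$. Apply (2.7) with $M=q$ and $k\ge D(1+\alpha)$. The error is at most $(m+1)^{-\alpha}+CK^{-\alpha}$.
- For $n\ge Kn_0$, apply (2.7) to $v\in\mathcal A_K$ with $M=\lfloor(n/(C_1K))^{1/18}\rfloor\ge q$. Since $K\le M^D$ and $n\le CM^{D+18}$, the error is at most $Cn^{-\alpha}$ for large $k$. ∎

**Corollary 2.11.** In the setting of Proposition 2.10,
$$
\beta^\bullet\big(U(\mathcal E,L),L^p(\mu)\big)\le\min\{\alpha,\theta_\bullet/p\}+18\alpha\theta_\bullet/D .
$$
If $L=4$ and $\mathcal E$ is Lipschitz, the same bound holds for the 1-Lipschitz elements of $U(\mathcal E,4)$, with $18\alpha+1$ in place of $18\alpha$.

*Proof.* A linear measurement of $Tv$ is a linear measurement of $v$, and a point value of $Tv$ involves at most one coordinate. Given an approximation $\hat f$ of $Tv$, let $\hat v_i$ be its mean over $\{\phi_i=1\}$. Jensen's inequality gives
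$$
\|Tv-\hat f\|_{L^p(\mu)}\ge cK^{-1/p}\|v-\hat v\|_{\ell^p}\ge c\max\big\{K^{-1}\|v-\hat v\|_{\ell^1},\ K^{-1/p}\|v-\hat v\|_\infty\big\}.
$$
We multiply by the scaling factor $cK^{-18\alpha/D}$. The $\ell^1$ bound of Lemma 2.7 gives $\beta^\bullet\le\alpha+18\alpha/D$. The $\ell^\infty$ bounds of Lemmas 2.7–2.9 give $\beta^\bullet\le\theta_\bullet(1/p+18\alpha/D)$. Since $\theta_\bullet\ge1$, the first claim follows. For the second, scale by a further factor $c/q$. ∎

*Proof of Theorem 2.2.* By Lemma A.3, Proposition 2.5 applies to $U_\ell^\alpha$ with any exponent $\alpha'<\alpha$. Letting $\alpha'\to\alpha$ proves the left inequality.

For the right inequality, let $\mathcal E$ be the identity and let $L$ be finite with $4\le L\le\ell^*$. For a suitable $C$ we have $\mathsf{NN}_n^L\subset\Sigma_{Cn}$ for all $n$. Using the zero network for sizes below $C$, we obtain $c\,U(\mathcal E,L)\subset U_\ell^\alpha$. Apply Corollary 2.11 with $L=\ell^*$, or let $L\to\infty$ if $\ell^*=\infty$. ∎

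## 3 Extension to operator learning

Let $\mathcal X$ be a separable Banach space. Following [7], we consider real-valued operators on $\mathcal X$.

### 3.1 Input functions in infinite dimensions

We use the structural hypothesis of [7], together with a weak moment condition. Both hold, for example, for Gaussian measures with infinite-dimensional support and mean zero.

**Assumption 3.1.** The probability measure $\mu$ on $\mathcal X$ satisfies $\int\|u\|^s\,d\mu<\infty$ for some $s>0$. For every $d$, there are $e_1,\dots,e_d\in\mathcal X$ with biorthogonal functionals $e_1^*,\dots,e_d^*\in\mathcal X^*$ such that $\mu$ is the law of $\xi+\sum_{j\le d}y_je_j$. Here $\xi$ and $y$ are independent, $e_j^*(\xi)=0$ for all $j$, and the law of $y$ dominates a positive multiple of Lebesgue measure on a ball.

### 3.2 Deep Operator Networks and integral-kernel neural operators

**DeepONet.** Fix functionals $l_1,l_2,\dots$ of norm at most one whose span is dense in $\mathcal X^*$. Here $\Sigma_n$ consists of the maps $u\mapsto\psi(l_1(u),\dots,l_{d_0}(u))$ with $d_0\le n$ and $\psi\in\mathsf{NN}_n^L$ for some $L\le\ell(n)$.

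**Neural operators.** Let $\mathcal X$ embed continuously into $L^\infty(\Omega)$, where $\Omega$ is a bounded domain with normalized Lebesgue measure. As in [7], we require that the $e_j^*$ in Assumption 3.1 are given by functions in $L^1(\Omega)$. A neural operator computes
$$
v_0(x)=R(u(x),x),\qquad v_j(x)=\sigma\Big(W_jv_{j-1}(x)+b_j+\int_\Omega\kappa_j(x-y)v_{j-1}(y)\,dy\Big)
$$
for $j=1,\dots,L$, and returns $\int_\Omega Q(v_L(x))\,dx$. The maps $R$ and $Q$ are networks of depth two.

In the averaging neural operator, $\kappa_j$ is the identity matrix. In the Fourier neural operator, it is a real matrix-valued trigonometric polynomial whose coefficients count as weights. The set $\Sigma_n$ consists of the operators with $L\le\ell(n)$, trigonometric degree at most $n$, and at most $n$ nonzero weights, all in $[-1,1]$.

In our lower bounds, $Q(v_L(x))$ does not depend on $x$. The results therefore also hold under the convention of [7] that real-valued operators have constant output functions.

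**Approximation spaces.** For each of the three architectures, define the unit ball as in (2.1), with suprema over $\mathcal X$. Below, $\mathbf U$ denotes any of these balls, or its intersection with the set of 1-Lipschitz operators.

### 3.3 Theory-to-practice gap

**Theorem 3.2.** Under Assumption 3.1, for all $\alpha>0$ and $p\in[1,\infty]$ and in each of the three models,
$$
\beta^\bullet(\mathbf U,L^p(\mu))=\min\{\alpha,\theta_\bullet/p\}.
$$

**Theorem 3.3.** Let $\mathcal K\subset\mathcal X$ be compact, convex and not contained in a finite-dimensional subspace. With the error measured in $C(\mathcal K)$, we have $\beta^{\rm ran}(\mathbf U,C(\mathcal K))=0$ for every $\alpha>0$.

We need the encoder construction of [7], extended to smooth activations with bounded weights.

**Lemma 3.4.** Suppose that $\mu$ has the decomposition in Assumption 3.1 for a given $d$. For each architecture there is an admissible Lipschitz encoder $\mathcal E:\mathcal X\to\mathbb R^d$ with $\mathsf{NN}_n^4\circ\mathcal E\subset\Sigma_{Cn}$ for all $n$.

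*Proof.* *A criterion for admissibility.* Let $Y$ be a closed ball as in Assumption 3.1, with radius $\rho$, and let $Y'$ be the concentric ball of radius $\rho/2$. Choose $B$ with $\mathbb P(\|\xi\|\le B)>0$. Put $F_\xi(y)=\mathcal E(\xi+\sum_jy_je_j)$, and suppose that
$$
|F_\xi-\mathrm{id}|\le\rho/2\quad\text{and}\quad\operatorname{Lip}(F_\xi-\mathrm{id})\le\tfrac12\quad\text{on }Y,\text{ whenever }\|\xi\|\le B.\tag{3.1}
$$
For $x\in Y'$, the map $y\mapsto x+y-F_\xi(y)$ is a contraction of $Y$. Thus $F_\xi(Y)\supset Y'$. Since $F_\xi$ is 2-Lipschitz on $Y$, the preimage in $Y$ of a Borel set $A\subset Y'$ has measure at least $2^{-d}|A|$. Integration over $\xi$ shows that $\mathcal E$ is admissible.

*Construction.* The encoder $(e_1^*,\dots,e_d^*)$ gives $F_\xi=\mathrm{id}$. For DeepONet, we obtain (3.1) by approximating each $e_j^*$ in norm by a finite combination of the $l_k$.

For neural operators, we take $\mathcal E(u)=\int_\Omega R(u(x),x)\,dx$. First approximate each $e_j^*$ in $L^1(\Omega)$ by a polynomial $\pi_j$. The inputs occurring in (3.1) are uniformly bounded functions. It therefore suffices that $R$ approximates the polynomials $(t,x)\mapsto t\,\pi_j(x)$ in $W^{1,\infty}$ on a fixed box.

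This is possible with first-layer weights in $[-1,1]$. For ReLU, write a polynomial as a linear combination of powers of affine functions, interpolate each power piecewise linearly, and use homogeneity. For smooth $\sigma$, we use the classical argument from [17]. The $C^1$-closed span of the allowed neurons contains
$$
\partial_w^\nu\,\sigma(w\cdot z+b)\big|_{w=0}=z^\nu\sigma^{(|\nu|)}(b)\qquad(|b|\le1).
$$
No derivative of $\sigma$ vanishes identically on $[-1,1]$, so this span contains all polynomials.

In every case $\mathcal E$ is Lipschitz. We rescale it so that its outer coefficients are at most $1/d$ in absolute value, which preserves admissibility.

*The inclusion.* Let $\psi\in\mathsf{NN}_n^4$ have affine maps $T_j=A_j\cdot+\,b_j$. Delete the neurons without outgoing weights. Absorbing $A_1$ into the outer coefficients of $\mathcal E$ produces at most $Cn$ weights, all in $[-1,1]$. This settles the case of DeepONet.

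For neural operators, use the lifting $A_1R$, the layers $v_1=\sigma(b_1+\int v_0)$ and $v_2=\sigma(A_2v_1+b_2)$, and $Q=T_4\circ\sigma\circ T_3$. This is a Fourier neural operator with constant kernels. For the averaging architecture, place the first two hidden layers of $\psi$ on disjoint channels, so that $A_2$ has zero diagonal. Since $v_1$ is constant, $W_2=A_2-I$ gives the required second layer, with weights in $[-1,1]$. ∎

*Proof of Theorem 3.2.* By Lemma 3.4, a fixed positive multiple of $U(\mathcal E,4)$ lies in the unit ball of the operator approximation space. The Lipschitz part of Corollary 2.11 gives
$$
\beta^\bullet(\mathbf U,L^p(\mu))\le\min\{\alpha,\theta_\bullet/p\}+(18\alpha+1)\theta_\bullet/d.\tag{3.2}
$$
Letting $d\to\infty$ proves one inequality.

The reverse inequality is trivial for $p=\infty$. For $p<\infty$, the moment condition provides a radius $r=N^C$ with $\mu(\|u\|>r)^{1/p}\le N^{-\alpha}$ for large $N$. Fix $\alpha'<\alpha$. By Lemma A.3, the restriction of $\mathbf U$ to the ball of radius $r$ satisfies the hypothesis of Proposition 2.5 with exponent $\alpha'$ and $H=C\log N$. Apply that proposition to the normalized restriction of $\mu$, and extend the output by zero. Then let $\alpha'\to\alpha$. ∎

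*Proof of Theorem 3.3.* We use the reduction from [7]. Given $d$, choose linearly independent $v_0,\dots,v_d\in\mathcal K$ and put $e_j=(v_j-v_0)/d$. Let $\mu$ be the law of $v_0+\sum_jy_je_j$, with $y$ uniform on $[0,1]^d$. By convexity, $\mu$ is supported in $\mathcal K$.

There are functionals biorthogonal to $v_0,e_1,\dots,e_d$. For neural operators they can be chosen in $L^1(\Omega)$, because this space separates the points of $L^\infty(\Omega)$. The proof of (3.2) used only the decomposition of $\mu$ for the given $d$. With $p=\infty$, it yields
$$
\beta^{\rm ran}(\mathbf U,C(\mathcal K))\le(18\alpha+1)(1+2\alpha)/d .
$$
Now let $d\to\infty$. ∎

## 4 Discussion and Conclusion

For slowly growing depth, and in operator learning, the size of the theory-to-practice gap is the same for ReLU and for smooth activations. It does depend on the measurements. In $L^2$, general linear measurements recover the full parametric rate, so the barrier $N^{-1/2}$ is caused by the locality of point samples. For $p>2+1/\alpha$, a gap remains for all linear measurements, including adaptive and randomized ones. In the operator setting, a Lipschitz constraint changes none of the rates.

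Our methods search over large sets of candidates, and we make no claim about their running time. Theorem 2.2 also does not give the exact correction at finite depth and dimension. Theorem 2.4 determines it for uniform recovery from point samples at even depth, and shows that a term of order $1/(d\ell^*)$ is necessary.

## A Results on neural network approximation

The first lemma discretizes the ridgelet representation of Murata and Sonoda [16, 20]. It is the reason why smooth approximation spaces contain compactly supported functions, even when the networks are analytic.

**Lemma A.1.** Let $\sigma$ be smooth and $h\in C_c^\infty(\mathbb R^e)$. For every integer $M\ge1$ there is a sum $\psi_M(x)=\sum_ja_j\sigma(w_j\cdot x+b_j)$ of at most $CM^{3(e+1)}$ terms, with $|a_j|\le C$ and $\|w_j\|_\infty,|b_j|\le M$, such that
$$
\sup_{[-M,M]^e}|h-\psi_M|\le C_kM^{-k}\qquad\text{for every }k.
$$

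*Proof.* The tempered distribution $\sigma$ is not a polynomial, so its Fourier transform is not supported at the origin. Hence there is $\kappa\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $g(t)=\int\kappa(\omega)e^{i\omega t}d\omega$ satisfies $\int\sigma g=1$. Write $h(x)=\int\tilde h(\xi)e^{-i\xi\cdot x}d\xi$, and define
$$
\rho(w,b)=\int|\omega|^e\,\kappa(\omega)\,\tilde h(\omega w)\,e^{i\omega b}\,d\omega .
$$
This is a Schwartz function on $\mathbb R^{e+1}$, because $\omega$ stays in a compact set away from zero. The substitution $\xi=\omega w$ gives $\int\rho(w,t-w\cdot x)\,dw=g(t)h(x)$. Therefore
$$
h(x)=\iint G_x(w,b)\,dw\,db,\qquad G_x(w,b)=\operatorname{Re}\rho(w,b)\ \sigma(w\cdot x+b).
$$
For $x\in[-M,M]^e$, the derivatives of $G_x$ of order $k$ have $L^1$ norm at most $C_kM^{k+1}$. By Poisson summation, the Riemann sum with mesh $M^{-2}$ has error at most $C_kM^{1-k}$ for $k>e+1$. Also, $|G_x|\le C_kM(1+|w|+|b|)^{-k}$ for all $k$. The contribution of the nodes outside $[-M,M]^{e+1}$ thus decays faster than any power of $M$. The remaining nodes define $\psi_M$. ∎

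The next lemma duplicates neurons, as in [10].

**Lemma A.2.** Consider a network of width at most $W$ whose first-layer weights lie in $[-1,1]$ and whose other weights lie in $[-B,B]$, where $B\ge1$. The same function is computed by a network of the same depth, with width at most $CBW$, all weights in $[-1,1]$, and no output bias.

*Proof.* Choose $|b_0|\le1$ with $\sigma(b_0)\ne0$. Add the constant neuron $\sigma(b_0)$ to each hidden layer, and use it to supply the biases of the next layer. Then replace every hidden neuron by $\lceil CB\rceil$ copies, and divide its outgoing weights by that number. ∎

The last lemma is a standard parameter count; compare [10, 12].

**Lemma A.3.** Let $0<\alpha'<\alpha$ and $0<\varepsilon\le1$. Then $\log\mathrm{Cov}(U_\ell^\alpha,\varepsilon)\le C\varepsilon^{-1/\alpha'}$. For the operator classes restricted to a ball of radius $r\ge2$, the same bound holds with $C\log r$ in place of $C$.

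*Proof.* Put $r=2$ in the finite-dimensional case. Neurons and channels that meet no nonzero weight do not affect the output, so we may assume that all widths are at most $Cn$. There are then at most $(Cn\ell(n))^{Cn}$ choices of the depth and of the positions of the nonzero weights.

Each layer is $Cn$-Lipschitz in the supremum norm. By induction over the layers, the output is $r(Cn)^{C\ell(n)}$-Lipschitz in the weights. Rounding the weights gives
$$
\log\mathrm{Cov}(\Sigma_n,\varepsilon/3)\le Cn\,\ell(n)\log(nr/\varepsilon).
$$
Take $n=\lceil(3/\varepsilon)^{1/\alpha}\rceil$ and use the growth condition on $\ell$. ∎

## B Proofs for Section 2

### B.1 Proof of Proposition 2.5

The sampling part is a multiscale version of the Occam argument [3]. The $L^2$ estimate in the deterministic part is a random section bound of a well-known type [15]; see also [6]. The randomized part combines these with test sets in the manner of Yatracos [22].

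We may assume that $p<\infty$, that $n$ is large, and that $F$ is closed and hence compact. The selections from $F$ below can then be made measurably.

For $k\ge0$, let $\Delta_k$ be a $2^{-k}$-net of $F-F$ with $\log|\Delta_k|\le CH2^{k/\alpha}$. Put $s_k=C_0H2^{k/\alpha}$, with $C_0\ge1$ so large that
$$
\sum_{k\ge0}|\Delta_k|\,|\Delta_{k+1}|\,e^{-s_k}<\tfrac12.\tag{B.1}
$$
Let $\bar k$ be the largest index with $s_{\bar k}\le N/8$. Then $2^{-\bar k}\asymp n^{-\alpha}$.

For $g\in\Delta_k$, put $E_k(g)=\{|g|>2^{1-k}\}$. For $u\in F-F$, let $u_k$ be a nearest element of $\Delta_k$. On $E_k(u_k)$, the function $u$ has the sign of $u_k$ and $|u|>2^{-k}$. Outside this set, $|u|\le3\cdot2^{-k}$. Consequently,
$$
\|u\|_{L^p}^p\le Cn^{-\alpha p}+C\sum_{k\le\bar k}2^{-kp}\mu(E_k(u_k)).\tag{B.2}
$$
Our methods return an element $f^1\in F$. It suffices to show, for $u=f-f^1$, that
$$
\mu(E_k(u_k))\le C(\log n)^3\,\big(2^{k/\alpha}/n\big)^{\theta_\bullet}\qquad(k\le\bar k).\tag{B.3}
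$$
Indeed, the sum in (B.2) is then bounded by a geometric sum with $O(\log n)$ terms. Up to the logarithm, its first and last terms have orders $n^{-\theta_\bullet}$ and $n^{-\alpha p}$.

**Point samples.** A set of measure greater than $s_k/N$ is missed by $N$ independent samples from $\mu$ with probability at most $e^{-s_k}$. By (B.1), some choice of $N$ points meets every $E_k(g)$ of such measure. Return any $f^1\in F$ that agrees with $f$ at these points. Then $E_k(u_k)$ contains no sample point, so its measure is at most $s_k/N$. This is (B.3), without the logarithm.

**Deterministic measurements.** For $\alpha\le\frac12$, use the point samples. Let $\alpha>\frac12$. Given a finite-dimensional subspace $S\subset L^2(\mu)$, take independent standard Gaussian vectors $\gamma_1,\dots,\gamma_N$ in $S$ and put
$$
Gf=N^{-1/2}\big(\langle f,\gamma_t\rangle\big)_{t\le N}.\tag{B.4}
$$
By the usual chi-squared tail bounds, $|Gf|\le(1+\sqrt{2s/N})\|f\|_{L^2}$ except with probability $e^{-s}$. For $f\in S$, we also have $|Gf|\ge\frac12\|f\|_{L^2}$ except with probability $e^{-N/8}$.

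Take $S=\operatorname{span}\Delta_{\bar k}$. By (B.1), some realization of $G$ satisfies the lower bound on $\Delta_{\bar k}$ and, for every $k$, the upper bound with $s=s_k$ on $\Delta_{k+1}-\Delta_k$. Fix this realization, and return any $f^1\in F$ with $Gf^1=Gf$. Since $Gu=0$,
$$
\|u_{\bar k}\|_{L^2}\le2|G(u-u_{\bar k})|\le2\sum_{k\ge\bar k}\Big(1+\sqrt{2s_k/N}\Big)2^{1-k}\le C2^{-\bar k}.
$$
The last step uses $\alpha>\frac12$. Hence $\|u\|_{L^2}\le Cn^{-\alpha}$. Chebyshev's inequality gives $\mu(E_k(u_k))\le C4^kn^{-2\alpha}$, which is (B.3).

**Randomized measurements.** By the two preceding parts, $N$ deterministic measurements yield $f^0\in F$ with
$$
\|f-f^0\|_{L^2}\le Cn^{-\alpha}\sqrt{\log n}.
$$
Consider the test functions $\varphi=\operatorname{sign}(g)\,1_{E_k(g)}$ for $g\in\Delta_k$ and $k\le\bar k$. Let $S$ be their span, and take $N$ further random measurements (B.4). These do not depend on the first data. Form the unbiased estimates
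$$
Z(\varphi)=\langle f^0,\varphi\rangle+G\varphi\cdot(Gf-Gf^0)
$$
of $\langle f,\varphi\rangle$. By Bernstein's inequality for products of Gaussian variables, the estimation error is at most
$$
C\|f-f^0\|_{L^2}\,\|\varphi\|_{L^2}\big(\sqrt{s/N}+s/N\big),
$$
except with probability $2e^{-s}$. Take $s=(1+\alpha\log n)s_k$. By (B.1), with probability at least $1-n^{-\alpha}$, all test functions satisfy
$$
|Z(\varphi)-\langle f,\varphi\rangle|\le C(\log n)^{3/2}\,n^{-\alpha}\sqrt{2^{k/\alpha}/n}\ \|\varphi\|_{L^2}.\tag{B.5}
$$
Return any $f^1\in F$ that satisfies these inequalities in place of $f$, or zero if there is none. The exceptional event contributes at most $2n^{-\alpha}$ to the expected error. Outside it, we apply (B.5) to $f$ and $f^1$ with $g=u_k$ and obtain
$$
2^{-k}\mu(E_k(u_k))\le\langle u,\varphi\rangle\le C(\log n)^{3/2}\,n^{-\alpha}\sqrt{2^{k/\alpha}/n}\ \mu(E_k(u_k))^{1/2}.
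$$
Rearranging gives (B.3) with $\theta_{\rm ran}=1+2\alpha$. ∎

### B.2 Proof of Theorem 2.4

**The left inequality.** We extend the alternating norm estimate of [10] to higher derivatives. Let $\psi\in\Sigma_n$, and let $z_j$ be its vector of pre-activations in layer $j$. The weight matrices satisfy $\|A_j\|_{\ell^\infty\to\ell^1}\le n$ and $\|A_j\|_{\ell^1\to\ell^\infty}\le1$. We claim that
$$
\|\partial^\nu z_j\|\le C_k\,n^{k\lfloor j/2\rfloor}\qquad(|\nu|=k\ge1),
$$
where the norm is $\ell^\infty$ for odd $j$ and $\ell^1$ for even $j$.

This is clear for $j=1$. Both norms are submultiplicative for entrywise products, and the derivatives of $\sigma$ are bounded. By the chain rule, the bounds for $z_j$ therefore imply bounds of the same form for $\sigma(z_j)$. Applying $A_{j+1}$ costs a factor $n$ when $j$ is odd and nothing when $j$ is even. This proves the claim.

With $\gamma=\lfloor(\ell^*-1)/2\rfloor$, it follows that $|\partial^\nu\psi|\le C_kn^{1+k\gamma}$. Let $I_N$ be piecewise tensor-product interpolation of degree $k$ on a uniform grid with at most $N$ nodes. These operators are bounded in the supremum norm, uniformly in $N$. Hence
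$$
\|f-I_Nf\|_\infty\le C_k\big(n^{-\alpha}+n^{1+k\gamma}N^{-k/d}\big)\qquad(f\in U^\alpha_\ell).
$$
Take $n=\lceil N^s\rceil$ with $s<1/(d\gamma)$. For large $k$ the error is $O(N^{-\alpha s})$, which proves the left inequality.

**The right inequality.** For tanh, the logistic function and arctan, put $\eta=\sigma-\sigma(0)$. For softplus, GELU and SiLU, put
$$
\eta(t)=\sigma\big(t+\tfrac12\big)-\sigma\big(t-\tfrac12\big)-\tfrac12 .
$$
In the last three cases $\sigma(t)-t/2$ is even, and its derivative is positive on $(0,\infty)$ with limit $\frac12$. In all six cases we therefore have $|\eta(t)|\asymp\min\{|t|,1\}$.

Now let $\gamma=\lfloor(\ell^*-2)/2\rfloor$. For $m\in\mathbb N$ and $y\in[0,1]^d$, define
$$
\zeta(t)=\eta(m\,\eta(t)),\qquad Z_y(x)=\Big(\zeta^{\circ\gamma}\Big(\frac{x_r-y_r}2\Big)\Big)_{r=1}^d .
$$
Then $|Z_y(x)|\asymp\min\{m^\gamma|x-y|,1\}$. We realize the factor $m$ by $m$ copies of the inner $\eta$, supplying its constant term by constant neurons. Thus $Z_y$ is computed exactly, with weights in $[-1,1]$, by $2\gamma$ hidden layers whose widths are alternately $O(m)$ and $O(1)$.

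Fix $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ that equals $1$ near the origin and is supported in a sufficiently small ball around it. The function $\vartheta_y=\chi\circ Z_y$ equals $1$ for $|x-y|\le cm^{-\gamma}$ and vanishes for $|x-y|\ge Cm^{-\gamma}$.

Approximate $\chi$ by Lemma A.1. As in Lemma A.2, duplicate hidden layer $2\gamma$ a total of $O(M)$ times, and the last hidden layer $O(1)$ times. For all large $M$, this gives a network of depth $2\gamma+2\le\ell^*$ with at most $CmM^{3d+4}$ weights, all in $[-1,1]$, that approximates $\vartheta_y$ to within $C_kM^{-k}$. Taking $k\ge\alpha(3d+4)$, and using the zero network for $n\le Cm$, we obtain
$$
\operatorname{dist}(\vartheta_y,\Sigma_n)\le C(n/m)^{-\alpha}\qquad\text{for all }n.
$$
Thus $\pm cm^{-\alpha}\vartheta_y\in U_\ell^\alpha$.

Choose $m\asymp N^{1/(d\gamma)}$ large enough that $2N$ of the functions $\vartheta_y$ have disjoint supports. Each has $L^p$ norm at least $cN^{-1/p}$. The first argument in the proof of Lemma 2.7 now gives
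$$
e_N^{\rm pt}(U_\ell^\alpha,L^p)\ge cN^{-1/p-\alpha/(d\gamma)}.\qquad∎
$$
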